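# Policy Mirror Descent with Lookahead and Partial Updates: Exponential Lower Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Mirror Descent with $h$-step lookahead ($h$-PMD) converges at the dimension-free rate $\gamma^h$ when every iteration updates all $S$ states. Search is expensive, so implementations update only some of them. We determine how far the guarantee extends when each state is updated independently with probability $p$ and all values are exact. If $h=1$ or $\gamma+\gamma^h<1$, then $O(\log S)$ iterations reach any fixed accuracy. If $h\ge2$ and $\gamma+\gamma^h>1$, then for **every** $p<1$ there are Markov Decision Processes on which the error stays close to its largest possible value for $e^{\Omega(S)}$ iterations. This holds at a fixed discount factor, from the uniform policy, for every mirror map with large stepsizes, and for Policy Iteration with lookahead. In this regime, we show that the largest tolerable probability of skipping a state is $A^{-\Theta(1)}$, where $A$ is the number of actions. Two actions already suffice for exponential time when $(1-p)\gamma^h\ge100(1-\gamma)$.

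## 1 Introduction

Policy Mirror Descent (PMD) is a regularized form of Policy Iteration (PI) that includes the natural policy gradient method [1, 2]. With adaptive stepsizes it matches the $\gamma$-rate of PI [3]. Protopapas and Barakat [4] combined it with the multi-step greedy improvement of Efroni et al. [5]. Their algorithm, $h$-PMD, converges at rate $\gamma^h$, so its guarantee improves with each additional step of lookahead.

That analysis updates the policy at every state in every iteration. The tree search implementation in the same paper updates only the states it encounters [4, Appendix D.6]. Without lookahead such a saving is harmless: improving any subset of states improves the policy, and PMD converges linearly even with one sampled state per iteration [6]. One might expect the same with lookahead, at least when the skipped states are few and chosen at random.

We show that this expectation is false, and we locate the boundary at which it fails.

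- We prove that partial updates converge geometrically under any schedule that keeps visiting all states, provided $h=1$ or $\gamma+\gamma^h<1$. At every depth, we also prove a dimension-free rate when the skipping probability is at most $A^{-C}$, for a constant $C=C(\gamma,h)$ (Sec. 4).
- We give an explicit family of two-action MDPs on which $h$-PMD needs exponentially many iterations whenever $h\ge2$ and $(1-p)\gamma^h\ge100(1-\gamma)$ (Sec. 5).
- We extend the lower bound to the whole range $h\ge2$, $\gamma+\gamma^h>1$, and to skipping probabilities as small as $A^{-\kappa}$ for a constant $\kappa>0$. The depth threshold of Sec. 4 is therefore exact, and its polynomial dependence on $A$ is necessary. The bound also holds when one uniformly random state is updated at a time (Sec. 6).

## 2 Preliminaries

**Markov Decision Process (MDP).** An MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\ge2$ actions, a transition kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ has transition matrix $P^\pi$ and value function $V^\pi$. We write $V^\star,Q^\star$ for the optimal values, $\pi^\star$ for an optimal policy, and $[n]=\{1,\dots,n\}$. Vector inequalities are componentwise, and a scalar added to a vector is added to each component.

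**Bellman operators and lookahead values.** The operators $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$ and $\mathcal TV=\max_\pi\mathcal T^\pi V$ are monotone $\gamma$-contractions. The sequence $\mathcal T^tV^\pi$ increases to $V^\star$. For $t\ge1$, the depth-$t$ action values are
$$Q_t^\pi=r+\gamma P\,\mathcal T^{t-1}V^\pi .$$

**Gaps.** We set $J^\pi=V^\star-V^\pi$ and $J_t^\pi=V^\star-\mathcal T^tV^\pi$. Thus $0\le J_t^\pi\le J_0^\pi=J^\pi\le 1/(1-\gamma)$.

## 3 A Refresher on PMD with Lookahead

Let $D_\phi$ be the Bregman divergence of a Legendre mirror map whose domain contains the simplex $\Delta(\mathcal A)$. Initial policies have full support. The $h$-PMD step from $\pi_k$ is
$$\pi_k^+(\cdot|s)=\operatorname*{argmax}_{\mu\in\Delta(\mathcal A)}\Big\{\eta_k\langle Q_h^{\pi_k}(s,\cdot),\mu\rangle-D_\phi(\mu,\pi_k(\cdot|s))\Big\}.$$
Throughout, stepsizes obey the rule of [3, 4]. Given tolerances $c_k>0$, it requires at every state
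$$\eta_k\ge c_k^{-1}\min\big\{D_\phi(\mu,\pi_k(\cdot|s)):\mu\text{ is greedy for }Q_h^{\pi_k}(s,\cdot)\big\}.$$
The stepsize may depend on the state. We write $\bar c=\sup_kc_k$.

Comparing the maximizer with a greedy distribution, and then with $\pi_k$, gives
$$\langle Q_h^{\pi_k}(s,\cdot),\pi_k^+(\cdot|s)\rangle\ \ge\ \max\Big\{\max_aQ_h^{\pi_k}(s,a)-\bar c,\ \ \langle Q_h^{\pi_k}(s,\cdot),\pi_k(\cdot|s)\rangle\Big\}.\tag{1}$$
We use no other property of the step. Our results therefore apply to every mirror map, and also to PI with lookahead ($h$-PI), which satisfies (1) with $\bar c=0$.

The $\gamma^h$-rate of [4, Theorem 4.1] concerns the full update $\pi_{k+1}=\pi_k^+$. It rests on the inequality
$$V^{\pi_k^+}\ge\mathcal T^hV^{\pi_k}-\bar c/(1-\gamma).\tag{2}$$
To see it, put $U=\mathcal T^hV^{\pi_k}$. Then $\mathcal T^{\pi_k^+}U\ge\mathcal T^{\pi_k^+}\mathcal T^{h-1}V^{\pi_k}\ge U-\bar c$, and iterating $\mathcal T^{\pi_k^+}$ gives (2).

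## 4 Policy Mirror Descent with Lookahead and Partial Updates

### 4.1 Updating a Batch of States

Given batches $B_k\subseteq\mathcal S$, *partial $h$-PMD* sets
$$\pi_{k+1}(\cdot|s)=\begin{cases}\pi_k^+(\cdot|s),&s\in B_k,\\ \pi_k(\cdot|s),&s\notin B_k.\end{cases}$$
The values $Q_h^{\pi_k}$ are recomputed exactly at every iteration.

Under *$p$-sampling*, each state belongs to $B_k$ with probability $p>0$, independently of the other states and of the past. A *round* is a block of consecutive iterations whose batches cover $\mathcal S$.

### 4.2 Convergence Analysis

There are two regimes in which partial updates are safe. The first is defined by the depth.

**Theorem 4.1 (Safe depths).** *Let $\lambda=\gamma$ if $h=1$, and $\lambda=\gamma^h/(1-\gamma)$ if $h\ge2$. Suppose $\lambda<1$. For any batches, if $j$ disjoint rounds are completed before iteration $k$, then*
$$\|J^{\pi_k}\|_\infty\le\frac1{1-\gamma}\Big(\lambda^j\|J^{\pi_0}\|_\infty+\frac{\bar c}{1-\lambda}\Big).$$

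The second regime allows every depth but requires skipping to be rare.

**Theorem 4.2 (Rare skipping).** *Let $q\ge1$ satisfy $\gamma A^{1/q}<1$, and put*
$$\omega=\frac{(1-p)^{1/q}}{1-\gamma A^{1/q}}.$$
*If $\gamma^h+\omega<1$, then under $p$-sampling*
$$\max_s\big(\mathbb E[J^{\pi_k}(s)^q]\big)^{1/q}\le(\gamma^h+\omega)^k\|J^{\pi_0}\|_\infty+\frac{2\bar c}{(1-\gamma)(1-\gamma^h-\omega)}.$$

Both proofs are in Appendix A. We note three consequences.

- Under $p$-sampling, $j$ rounds take at most $j\lceil p^{-1}\log(jS/\delta)\rceil$ iterations with probability at least $1-\delta$. For a small constant $\bar c$, Theorem 4.1 thus gives any fixed accuracy in $O(\log S)$ iterations.
- Take $q=\max\{1,\,2\log A/\log(1/\gamma)\}$, so that $\gamma A^{1/q}\le\sqrt\gamma$. There is then $C=C(\gamma,h)$ such that $1-p\le A^{-C}$ implies $\omega\le(1-\gamma^h)/2$. The rate tends to $\gamma^h$ as $p\to1$.
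- Passing from Theorem 4.2 to $\mathbb E\|J^{\pi_k}\|_\infty$ costs a factor $S^{1/q}$. For $\bar c=o(S^{-1/q})$, again $O(\log S)$ iterations suffice.

## 5 An Exponential Lower Bound with Two Actions

The mechanism involves two states $x$ and $y$. Each can *exit*, or pay a cost and *pass* to the other. When the exit of $y$ looks better, $x$ passes, because its lookahead assumes that $y$ will exit. When the exit of $x$ looks better, $y$ passes for the same reason. If these decisions are made at different times, both states pass and the cost is paid forever. We arrange for the resulting errors to keep reversing the order of the exits.

### 5.1 The Construction

We specify MDPs by costs $\ell=1-r$. Every state will have an action of cost zero, so $V^\star\equiv1/(1-\gamma)$ and $J^\pi$ is the discounted cost of $\pi$. Define the depth-$t$ *score*
$$C_t^\pi(s,a):=V^\star(s)-Q_t^\pi(s,a)=\ell(s,a)+\gamma(PJ_{t-1}^\pi)(s,a).$$
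Then $J_t^\pi(s)=\min_aC_t^\pi(s,a)$ and $J^\pi(s)=\sum_a\pi(a|s)C_1^\pi(s,a)$. Greedy actions minimize $C_h^\pi$.

A *corridor* to a distribution $\mu$ is a path of $h-1$ extra states, each with identical zero-cost actions, whose last state moves according to $\mu$. A lookahead of depth $t\le h$ meets no choice inside it. Consequently:

- entering the corridor contributes $\gamma^h\langle\mu,J^\pi\rangle$ to $C_t^\pi$;
- moving directly according to $\mu$ contributes $\gamma\langle\mu,J^\pi_{t-1}\rangle$.

Unspecified probability mass goes to an absorbing state of cost zero.

Let $N$ be even, let $\Gamma=\gamma^h$, and let $w=0.4(1-\Gamma/2)$. The MDP $\mathcal M_N$ has $N$ units $(x_i,y_i,\sigma_i)$, and we call $\sigma_i$ a *gate*. Let $\mu_N$ be uniform on $\{y_1,\dots,y_N\}$.

| State | Action | Cost | Transition |
|---|---|---|---|
| $x_i$ | pass | 1 | to $y_i$ |
| $x_i$ | exit | 0 | corridor to $\sigma_i$ |
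| $y_i$ | pass | 1 | to $x_i$ |
| $y_i$ | exit | 0 | corridor to $\mu_N$ with probability $0.3$ |
| $\sigma_i$ | open | 0 | directly to $\mu_N$ with probability $w/\gamma$; corridor to $\sigma_i$ with probability $1/2$ |
| $\sigma_i$ | close | 0 | corridor to $\mu_N$ with probability $0.16$ |

There are $S=(h+2)N+h$ states. Put $\xi=(1-\gamma)/100$. The initial policy passes at all $x_i$ and $y_i$, opens half of the gates and closes the other half, each with probability at least $1-\xi$.

### 5.2 The Lower Bound

**Theorem 5.1 (Two actions).** *Let $h\ge2$, $(1-p)\gamma^h\ge100(1-\gamma)$ and $\bar c\le(1-\gamma)/1000$. Run partial $h$-PMD on $\mathcal M_N$ under $p$-sampling. For every $K$, with probability at least $1-Ke^{-(1-p)N/192}$, each of $\pi_0,\dots,\pi_{K-1}$ has gap at least $0.99/(1-\gamma)$ at $(1-p)N/8$ or more states.*

Appendix B contains the proof.

- For $\gamma=0.999$, the hypothesis holds when $p\le0.88$ and $2\le h\le100$. It also holds when $p\le1/2$ and $2\le h\le1600$.
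- On the same MDP, with the same batches, PMD without lookahead needs only $O(\log S)$ iterations.
- The order $e^{\Theta(S)}$ is tight for first reaching a fixed accuracy. A block of $t$ full batches has probability $p^{tS}$. By (2), it leaves a gap of at most $\frac{\gamma^{ht}}{1-\gamma}+\frac{\bar c}{(1-\gamma)(1-\gamma^h)}$.

## 6 Extension to the Sharp Threshold

Theorem 5.1 suggests that a smaller skipping probability might compensate for a shallow lookahead. Our main result shows that no fixed $p<1$ does so on all MDPs.

**Theorem 6.1 (Sharp threshold).** *Let $h\ge2$, $\gamma+\gamma^h>1$ and $\varepsilon\in(0,1)$. There are $\kappa>0$ and $A_0$, depending only on $(\gamma,h,\varepsilon)$, with the following property. For every $A\ge A_0$ there is $\alpha>0$ such that, for all large $S$, some MDP with $S$ states and $A$ actions satisfies the statement below.*

*Let $0<p\le1-A^{-\kappa}$ and $\bar c\le S^{-9}$. Run partial $h$-PMD from the uniform policy under $p$-sampling. With probability at least $1-e^{-\alpha S}$, for all $k\le e^{\alpha S}/p$,*
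$$\#\Big\{s:\ V^\star(s)-V^{\pi_k}(s)\ge\frac{1-\varepsilon}{1-\gamma}\Big\}\ \ge\ \alpha S.\tag{3}$$

**Corollary 6.2 (One state at a time).** *Keep the same MDPs, initialization and stepsizes.*

1. *If each batch is one uniformly random state, then (3) holds for all $k\le e^{\alpha S}$ with probability at least $1-2e^{-\alpha S}$.*
2. *Some deterministic schedule, which updates every state in any $O(S)$ consecutive iterations, makes (3) hold for all $k$.*

We comment on the scope of these results.

- Together with Theorem 4.1, they give a dichotomy for every fixed $p\in(0,1)$. The worst-case number of iterations is at most logarithmic in $S$ if $h=1$ or $\gamma+\gamma^h<1$. It is exponential if $h\ge2$ and $\gamma+\gamma^h>1$. We leave open the boundary $\gamma+\gamma^h=1$, which contains no rational $\gamma$ when $h\ge2$.
- In the exponential regime, Theorems 4.2 and 6.1 place the critical skipping probability between $A^{-C}$ and $A^{-\kappa}$. In particular, the number of actions has to grow as $p\to1$.
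- The stepsize assumption covers $h$-PI, and the tolerances $c_k\propto\gamma^{2h(k+1)}$ of [4] with a prefactor at most $S^{-9}$. Smaller stepsizes are not covered.
- The constants $A_0$ and $1/\alpha$ are very large. Theorem 5.1 is the version with moderate constants.

The proof, in Appendix C, has three parts.

1. A pair of passing states multiplies an error by almost $\gamma^h/(1-\gamma)>1$. A tree of such pairs therefore gives any constant gain.
2. Averaging over all units, as in Sec. 5, would dilute rare errors. Instead, each of several actions leads to one unit and also, with small probability, to an average in which that unit is underweighted. Lookahead then prefers a unit whose current gap is large but looks easy to repair.
3. Errors found in this way reproduce along an expander graph and survive for an exponential time.

## 7 Related Work

**Policy Mirror Descent.** Linear convergence of PMD was established in [1, 2]. Johnson, Pike-Burke and Rebeschini [3] obtained the $\gamma$-rate and a matching lower bound. Lan, Li and Zhao [6] analyzed updates at sampled states for $h=1$, and the case $h=1$ of Theorem 4.1 is the standard monotonicity argument. The algorithm, its stepsize rule and inequality (2) are due to [4], building on [3, 5].

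**Multi-Step Greedy Policy Improvement.** The closest negative result is that of Efroni et al. [7]. They showed that mixing a policy with its $h$-greedy policy can decrease the value in one step. They proposed a cautious update and asked what non-monotonicity implies for convergence. In [8], the same authors showed that combining $h$-greedy improvement with $m$-step evaluation can multiply the error by $\gamma^m+\gamma^h$ in one iteration. Our threshold has the form of their $m=1$ case, although our evaluation is exact.

Winnicki and Srikant [9] proved convergence of Monte Carlo PI under sufficiently deep lookahead. Oren et al. [10] characterized the best improvement restricted to a set of states, in which planning keeps the policy fixed outside that set. We know of no earlier iteration lower bound for lookahead with partial updates.

**Lower Bounds for Policy Iteration.** At a fixed discount factor, PI and $h$-PI terminate in polynomially many iterations [11, 5]. Superpolynomial lower bounds for discounted PI [12, 13] therefore need $\gamma\to1$, whereas ours keep $\gamma$ fixed. Williams and Baird [14] found cycles in asynchronous PI caused by outdated value estimates and a chosen update order. In our setting the values are current and the order is random. Our survival argument is modeled on the exponential lifetime of the contact process on finite graphs [15]. It uses the standard construction of expanders from random permutations [16].

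## 8 Conclusion

The dimension-free guarantee of $h$-PMD depends on updating all states together. Under random partial updates, depth one is safe, and so is every depth above $\log\frac1{1-\gamma}/\log\frac1\gamma$. Every depth strictly between the two can take exponential time. It remains open to treat batches drawn from on-policy trajectories, where updates are correlated with the errors, and to find the exact exponent in the critical skipping probability $A^{-\Theta(1)}$.

## References

[1] G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Mathematical Programming*, 2023.

[2] L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

[3] E. Johnson, C. Pike-Burke, P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.

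[4] K. Protopapas, A. Barakat. Policy mirror descent with lookahead. *NeurIPS*, 2024.

[5] Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.

[6] G. Lan, Y. Li, T. Zhao. Block policy mirror descent. *SIAM Journal on Optimization*, 2023.

[7] Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Multiple-step greedy policies in online and approximate reinforcement learning. *NeurIPS*, 2018.

[8] Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. How to combine tree-search methods in reinforcement learning. *AAAI*, 2019.

[9] A. Winnicki, R. Srikant. On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. *AISTATS*, 2023.

[10] Y. Oren et al. Towards optimal policy improvement. arXiv:2610.01566, 2026.

[11] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.

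[12] R. Hollanders, J.-C. Delvenne, R. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. *CDC*, 2012.

[13] H. Zhong, Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

[14] R. Williams, L. Baird. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University, 1993.

[15] T. Mountford, J.-C. Mourrat, D. Valesin, Q. Yao. Exponential extinction time of the contact process on finite graphs. *Stochastic Processes and their Applications*, 2016.

[16] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 2006.

## A Proofs for Section 4: Convergence with Partial Updates

### A.1 Proof of Theorem 4.1

Let $h=1$. By (1), $\mathcal T^{\pi_{k+1}}V^{\pi_k}\ge V^{\pi_k}$ at every state. Hence
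$$V^{\pi_{k+1}}\ge\mathcal T^{\pi_{k+1}}V^{\pi_k}\ge V^{\pi_k},$$
so gaps never increase. For $s\in B_k$, (1) also gives $J^{\pi_{k+1}}(s)\le\gamma\|J^{\pi_k}\|_\infty+\bar c$. After $j$ rounds the gap is therefore at most $\gamma^j\|J^{\pi_0}\|_\infty+\bar c/(1-\gamma)$.

Let $h\ge2$, and put $d_k(s)=V^\star(s)-\langle Q^\star(s,\cdot),\pi_k(\cdot|s)\rangle\ge0$. Since $J^{\pi_k}=(I-\gamma P^{\pi_k})^{-1}d_k$,
$$\|d_k\|_\infty\le\|J^{\pi_k}\|_\infty\le\|d_k\|_\infty/(1-\gamma).$$
We also have $Q^\star-\gamma^h\|J^{\pi_k}\|_\infty\le Q_h^{\pi_k}\le Q^\star$. By (1), every $s\in B_k$ satisfies $d_{k+1}(s)\le\lambda\|d_k\|_\infty+\bar c$. At the other states $d_k$ is unchanged.

It follows that $\max\{0,\|d_k\|_\infty-\bar c/(1-\lambda)\}$ never increases and contracts by $\lambda$ in each round. This gives the bound. ∎

### A.2 Proof of Theorem 4.2

For a random vector $Y\ge0$, let $\|Y\|_{(q)}=\max_s(\mathbb E[Y(s)^q])^{1/q}$. For any random policy $\pi$, possibly dependent on $Y$, Jensen's inequality gives
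$$(P^\pi Y)(s)^q\le\sum_a\sum_{s'}P(s'|s,a)\,Y(s')^q.$$
Hence $\|P^\pi Y\|_{(q)}\le A^{1/q}\|Y\|_{(q)}$. For the nonrandom policy $\pi^\star$, Minkowski's inequality gives $\|P^{\pi^\star}Y\|_{(q)}\le\|Y\|_{(q)}$.

Write $V^+=V^{\pi_k^+}$ and $c'=\bar c/(1-\gamma)$. By (2),
$$V^\star-V^+\le\gamma^h(P^{\pi^\star})^hJ^{\pi_k}+c',\qquad V^+\ge V^{\pi_k}-c'.$$
Next,
$$V^+-V^{\pi_{k+1}}=\sum_{t\ge0}(\gamma P^{\pi_{k+1}})^t\,\big(V^+-\mathcal T^{\pi_{k+1}}V^+\big).$$
The last vector vanishes on $B_k$. Off $B_k$, it is at most $V^\star-\mathcal T^{\pi_k}(V^{\pi_k}-c')\le J^{\pi_k}+c'$. Since $B_k$ is independent of $\pi_k$,
$$\big\|\mathbf 1_{\mathcal S\setminus B_k}(J^{\pi_k}+c')\big\|_{(q)}\le(1-p)^{1/q}\big(\|J^{\pi_k}\|_{(q)}+c'\big).$$
Summing the geometric series yields
$$\|J^{\pi_{k+1}}\|_{(q)}\le(\gamma^h+\omega)\|J^{\pi_k}\|_{(q)}+(1+\omega)c'.$$
The theorem follows by induction, using $\omega<1$. ∎

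## B Proof for Section 5: Two Actions

The hypothesis implies $\gamma\ge0.99$ and $\xi\le10^{-4}\Gamma$. In particular, the transition probabilities are valid. Call a gate *open* or *closed* if it takes that action with probability at least $1-\xi$. For a policy $\pi$, put $\bar J=\langle\mu_N,J^\pi\rangle$ and $b=\Gamma\bar J$.

**Lemma B.1.** *Suppose $b\ge12$. Then an update turns an open gate into a closed one, and a closed gate into an open one. An update of $x_i$ when $\sigma_i$ is open, or of $y_i$ when $\sigma_i$ is closed, makes that state pass with probability at least $1-\xi$.*

*Proof.* Let $o$ be the probability that $\sigma_i$ opens. Its Bellman equation gives
$$J^\pi(\sigma_i)=\frac{o(1-\Gamma/2)\cdot0.4+(1-o)\cdot0.16\,\Gamma}{o(1-\Gamma/2)+(1-o)}\,\bar J.$$
This is at least $0.399\bar J$ for an open gate and at most $0.161b$ for a closed gate.

Because $h-1\ge1$, the exit actions give $J_{h-1}^\pi(y_j)\le0.3b$ for all $j$, and $J_{h-1}^\pi(x_i)\le\Gamma J^\pi(\sigma_i)$. The score of *open* is $w\langle\mu_N,J_{h-1}^\pi\rangle+\frac\Gamma2J^\pi(\sigma_i)$. The depth-$h$ scores therefore satisfy:

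| State | Gate | Better action | Other action |
|---|---|---|---|
| $\sigma_i$ | open | close: $0.16b$ | open: $\ge0.199b$ |
| $\sigma_i$ | closed | open: $\le0.141b$ | close: $0.16b$ |
| $x_i$ | open | pass: $\le1+0.3b$ | exit: $\ge0.399b$ |
| $y_i$ | closed | pass: $\le1+0.161b$ | exit: $0.3b$ |

For $b\ge12$, each margin exceeds $0.1$. By (1), the worse action receives probability at most $10\bar c\le\xi$. ∎

**Proof of Theorem 5.1.** We define an auxiliary process from the batches alone. Each gate starts in its initial position and flips whenever it is updated. Call unit $i$ *marked* at time $k$ if both of the following hold:

- $x_i$ has not yet been updated, or its gate was open at the start of the iteration of its last update;
- $y_i$ has not yet been updated, or its gate was closed at the start of the iteration of its last update.

To bound the probability of being marked, extend the batches and the flipping to negative times. Averaging over the two halves of the units amounts to taking a uniformly random initial gate position.

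Let $t,t'<k$ be the last update times of $x_i$ and $y_i$. Then $\Pr(t-t'=d)=\frac p{2-p}(1-p)^{|d|}$ for $d\in\mathbb Z$. The unit is marked if its gate is open at $t$ and closed at $t'$. This requires the right position at $t$ and an odd number of flips in $|t-t'|$ iterations. Its probability is
$$\frac14\Big(1-\mathbb E\big[(1-2p)^{|t-t'|}\big]\Big)=\frac{1-p}{(2-p)(3-2p)}\ge\frac{1-p}6.$$
The units are independent. By Chernoff's inequality and a union bound, at least $(1-p)N/8$ units are marked at every time $k<K$, except with probability $Ke^{-(1-p)N/192}$.

On this event we prove by induction that the actual gates agree with the auxiliary ones, and that each $x_i$ or $y_i$ meeting its condition above passes with probability at least $1-\xi$. This holds at time $0$. If it holds at time $k<K$, then both states of a marked unit have gap at least
$$\frac{1-\xi}{1-\gamma+\xi}\ge\frac{0.99}{1-\gamma}.$$
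Hence $b\ge\Gamma\cdot\frac{1-p}8\cdot\frac{0.99}{1-\gamma}>12$. Lemma B.1 gives the claim at time $k+1$. ∎

## C Proofs for Section 6: The Sharp Threshold

### C.1 Simulating Small Negative Weights

A *network* on a finite set $X$ assigns to each state and action a cost $\ell\in[0,1]$, *near weights* $u\in\mathbb R_{\ge0}^X$ and *far weights* $v\in\mathbb R^X$. Each state must have a zero-cost action. We write $\Sigma u$ for the sum of the entries of $u$.

**Lemma C.1.** *Let $\zeta\in(0,1)$. Suppose that every state and action satisfies*
$$\Sigma v\ge0,\qquad\frac{\Sigma u}\gamma+\frac{\Sigma v}{\gamma^h}\le1-\zeta,\qquad\min_yv_y\ge-\frac{\zeta\gamma^h(1-\gamma)}{|X|}.$$
*Then there is an MDP with $h|X|+1$ states, including $X$, with the following property. For each policy $\pi$ there is a scalar $K^\pi\ge0$ such that, with $G_t=J_t^\pi-K^\pi$ on $X$ and $G=G_0$,*
$$C_t^\pi(x,a)-K^\pi=\ell+\langle u,G_{t-1}\rangle+\langle v,G\rangle\qquad(x\in X,\ 1\le t\le h).\tag{4}$$

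*Proof.* Attach a corridor to each $y\in X$. For each action let $\chi=1-\Sigma u-\Sigma v$, which lies in $[1-\gamma,1]$. The action moves directly to $y$ with probability $u_y/\gamma$. It enters the corridor to $y$ with probability $v_y/\gamma^h+\zeta\chi/|X|$. These numbers are nonnegative and sum to at most one.

Set $K^\pi=\zeta\gamma^h|X|^{-1}\sum_{y\in X}J^\pi(y)$. Then
$$C_t^\pi(x,a)=\ell+\langle u,J_{t-1}^\pi\rangle+\langle v,J^\pi\rangle+\chi K^\pi,$$
which is (4). ∎

The shift $K^\pi$ does not affect comparisons between actions, so from now on "score" refers to (4).

### C.2 The Network

Choose $\zeta\in(0,1/4)$ so small that $g=(1-2\zeta)\gamma$ and $f=(1-2\zeta)\gamma^h$ satisfy
$$\Lambda:=\frac f{1-g}>1,\qquad M:=\frac1{1-g}>\frac{1-\varepsilon}{1-\gamma}.$$
This is where we use $\gamma+\gamma^h>1$. Fix $L\ge1$ with $\Lambda^{-L}<\gamma^h/4$. Assume $A\ge1+1/(\zeta\gamma)$ and put $n=\lfloor(A-1)/2\rfloor$.

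Let $N$ be large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\gamma,h,\varepsilon,A$, but not on $N$, $p$ or the policy. Define
$$M_L=M,\qquad fM_{l-1}=(1-g)M_l+N^{-3}\quad(l\in[L]),\qquad w=\frac{M_0}{M+M_0}.$$
Then $M_l=\Lambda^{l-L}M+O(N^{-3})$, $w=\Omega(1)$ and $w<\gamma^h/4$.

**Units.** A *tree of level $0$* is a single state, called a *selector*, which is its own *head*. A *tree of level $l\ge1$* consists of two partner *loop states* $x,x'$ of level $l$ and two trees of level $l-1$. The heads of these two subtrees are the *child* of $x$ and the *child* of $x'$. The head of the whole tree is $x$.

A *unit* is a tree of level $L$ together with one more state, its *seed*. It has $\nu=3\cdot2^L-1$ states. Its two *sources* are the seed and the head of its tree.

The network consists of $N$ units. In Sec. C.5 we fix permutations $\rho_1,\dots,\rho_n$ of $[N]$ without fixed points. The *neighbors* of unit $i$ are $\rho_1(i),\dots,\rho_n(i)$. Their sources, listed as $y_1,\dots,y_{2n}$, are the *candidates* of unit $i$.

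**Actions.** Weights not listed are zero.

| State | Action (copies) | Cost | Near weights | Far weights |
|---|---|---|---|---|
| loop state, level $l$ | pass ($1$) | $(1-g)M_l$ | $g$ on partner | |
| | exit ($A-1$) | $0$ | | $f$ on child |
| selector $\sigma$ | point to $y_j$, for $j\in[2n]$ | $MN^{-2}-jN^{-4}$ | $w$ on $y_j$ | $-N^{-2}$ on $y_j$; $w$ on $\sigma$ |
| | null ($A-2n$) | $0$ | | |
| seed | stay ($A-1$) | $1$ | $g+\frac1{A-1}$ on itself | |
| | drain ($1$) | $0$ | | |

Since $|X|=\nu N$, Lemma C.1 applies for large $N$. Given $S$, take $N=\lfloor(S-1)/(h\nu)\rfloor$ and pad the MDP with absorbing zero-cost states. From now on we identify copies of an action.

### C.3 The Greedy Actions

Call a policy *regular* if at each state it is either uniform or deterministic, and every deterministic seed drains. Statements such as "$x$ exits" refer to deterministic choices. For a regular policy we use three terms.

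- A selector is *empty* if it plays null. A loop state is *empty* if it exits and its child is empty.
- A seed is *full* if it is uniform. A loop state is *full* if it and its partner both pass. A selector is *full* if it points to a full source.
- A source is *live* if it is a full seed, or a full loop state whose child is empty.

Whether a source is full or live depends only on the policy in its own unit.

**Lemma C.2.** *For large $N$ and every regular policy, each state of $X$ has a unique $h$-greedy action, with margin at least $N^{-4}$. It is given by the following rules.*

1. *A seed drains.*
2. *A loop state passes if its child is full and its partner's child is empty. Otherwise it exits.*
3. *An empty selector that has a live candidate points to the live candidate of largest index. In all other cases a selector plays null.*

*Moreover, every full source $y$ has $J^\pi(y)\ge M$.*

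*Proof.* **Bounds on $G$.** By (4) with $t=1$, we have $G=\ell^\pi+W^\pi G$, where the rows of $W^\pi$ are averages of the vectors $u+v$. This matrix is nonnegative, with row sums at most $\gamma$. Hence $G\ge0$.

Give a state of level $l$ the *cap* $M_l$, and give seeds the cap $M$. Evaluating $\ell+\langle u+v,\cdot\rangle$ at the vector of caps gives:

- $M_l$ for pass;
- $(1-g)M_l+N^{-3}=M_l-\Omega(1)$ for exit;
- $M_0-jN^{-4}$ for pointer $j$;
- $0$ for null and drain;
- $M$ on average for a uniform seed.

The caps thus form a supersolution, and $G$ is bounded by them.

**Full states.** Solving the Bellman equations shows that full seeds and full loop states attain their caps. A full selector has $G=M_0-O(N^{-4})$. Since $J^\pi\ge G$, the last assertion of the lemma follows.

A state that is not full lies $\Omega(1)$ below its cap. This is clear for a drained seed. In a pair that is not full, one state exits with probability at least $1/2$, which lowers both values by $\Omega(1)$. A selector that is not full either plays null with probability at least $1/A$, or points to a source that is not full.

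**Empty states.** An empty state has $G=0$. Any other selector or loop state has $G=\Omega(N^{-2})$. Indeed, it either has expected immediate cost $\Omega(N^{-2})$ or exits to a nonempty child, so the claim follows by induction on the level.

**Lookahead.** For a loop state $x$ with partner $x'$ and $1\le t\le h$, equation (4) gives
$$G_t(x)=\min\big\{fG(\mathrm{child}(x)),\ (1-g)M_l+gG_{t-1}(x')\big\}.$$
By induction on $t$ these values are nonnegative. As $h\ge2$, the value $G_{h-1}(x)$ is zero if the child of $x$ is empty, and is $\Omega(N^{-2})$ otherwise. Similarly $G_{h-1}=0$ at seeds. The scores of drain and stay are then $0$ and $1$, which proves rule 1.

At a loop state, the score of exit minus the score of pass equals
$$N^{-3}-f\big(M_{l-1}-G(\mathrm{child}(x))\big)-gG_{h-1}(x').$$
Under the condition of rule 2 this is $N^{-3}-O(N^{-4})$. Otherwise it is at most $N^{-3}-\Omega(N^{-2})$.

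At a selector $\sigma$, null has score zero, and pointer $j$ has score
$$-jN^{-4}+N^{-2}\big(M-G(y_j)\big)+wG_{h-1}(y_j)+wG(\sigma).$$
Each of the last three terms is either zero or $\Omega(N^{-2})$. All three vanish exactly when $y_j$ is live and $\sigma$ is empty. This proves rule 3. ∎

Let $\bar\pi_0$ be uniform, and obtain $\bar\pi_{k+1}$ from $\bar\pi_k$ by applying these rules on $B_k$. All the policies $\bar\pi_k$ are regular.

**Lemma C.3.** *Let $\pi_0$ be uniform and $\bar c\le S^{-9}$. For every sequence of batches and all $k$,*
$$\|V^{\pi_k}-V^{\bar\pi_k}\|_\infty\le N^{-5}/(1-\gamma)^2.$$

*Proof.* Suppose two policies are within total variation distance $\xi$ at each state. Then their values, and hence their lookahead values, differ by at most $\xi/(1-\gamma)^2$.

We show by induction that $\pi_k$ and $\bar\pi_k$ are within $N^{-5}$. If they are, the action prescribed by Lemma C.2 has margin at least $N^{-4}/2$ under $\pi_k$. By (1), an updated state gives the other actions total probability at most $2\bar cN^4$. This is at most $N^{-5}$ because $S\ge2N$. ∎

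It remains to study the finite process $(\bar\pi_k)$.

### C.4 Reproducing a Live Source

Call a tree *clean* if all its selectors play null and all its loop states exit. The head of a clean tree is empty and is not full. We define two sequences of single-state updates.

- For a selector, both Fill and Clear update it once. We call the update in Fill a *selection*.
- For a tree with top pair $x,x'$ and subtrees $U,U'$, Clear updates $x$ and then $x'$. Fill is the sequence
$$\mathrm{Fill}(U),\ \ x,\ \ \mathrm{Clear}(U),\ \ \mathrm{Fill}(U'),\ \ x',\ \ \mathrm{Clear}(U').$$

The *script* of a unit, from a given regular policy, has three parts:

1. Update each nonempty selector once. For each empty selector, update the head of the unit's tree instead.
2. Update all loop states in increasing order of level.
3. Run Fill on the whole tree.

Its length $\tau$ depends only on $L$. It contains $2^L$ selections, each followed by two updates that are not selections.

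**Lemma C.4.** *Suppose the updates inside a unit follow its script. Suppose also that the unit has a live candidate at each selection, and that the selected source is still full at the unit's next update. Then the head of the unit's tree is live when the script ends.*

*Proof.* By Lemma C.2, part 1 makes all selectors empty, and part 2 then makes the tree clean.

We show by induction on the level that Fill, applied to a clean tree, makes its head full and leaves its subtrees clean, and that a subsequent Clear makes the whole tree clean. For a selector, this follows from rule 3 and the hypotheses, with fullness holding at the next update.

For a higher tree, $x$ is updated when its child is full and $U'$ is clean, so $x$ passes. Then $U$ is made clean again. The same argument applies to $x'$. In a subsequent Clear neither child is full, so both states exit.

At the end of the script, the head is full and its child is empty. ∎

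### C.5 Survival for an Exponential Time

Set
$$\kappa=\frac1{16\nu\tau},\qquad\beta=\frac{A^{-\kappa}}e,\qquad\delta=\frac{\beta^{3\nu\tau}}3,\qquad\delta'=\frac{\delta\beta^{\nu\tau}}2.$$
Then $\delta'=e^{-4\nu\tau}A^{-1/4}/6$. Choose $A_0\ge1+1/(\zeta\gamma)$ so that $n\delta'^2\ge2$ for all $A\ge A_0$.

**Choice of neighbors.** We need the following expansion property.

> (E) For every $R\subseteq[N]$ with $|R|\ge\delta'N$, fewer than $\delta'N$ units have no neighbor in $R$.

Fix two sets $U,R$ of size at least $\delta'N$. A uniform permutation maps $U$ outside $R$ with probability at most $e^{-\delta'^2N}$. Conditioning on the absence of fixed points multiplies this by at most $3$. For $n$ independent such permutations, (E) therefore fails with probability at most $4^N3^ne^{-2N}$, which is below one for large $N$. We fix permutations that satisfy (E).

**Windows and epochs.** Let $m=\lfloor1/p\rfloor$. Then
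$$\tfrac12\le mp\le1,\qquad(1-p)^m\ge(1-p)/e\ge\beta.$$
A *window* is $m$ consecutive iterations, and an *epoch* is $\tau$ consecutive windows. We call the indicators of the events $s\in B_k$, for $s\in X$, *coins*.

Condition on the history before an epoch. This fixes the script of each unit. Call unit $i$ *lucky* if the following two conditions hold.

- **(a)** For each $t\in[\tau]$, exactly one update occurs in unit $i$ during window $t$, and it is the $t$-th update of its script.
- **(b)** After each selection, made at iteration $k$ say, no state of the *guard unit* is updated in iterations $k,\dots,k+2m-1$.

Here the guard unit is the unit containing the live candidate of largest index under $\bar\pi_k$. If there is no live candidate, it is $\rho_1(i)$.

**Lemma C.5.** *At least $2\delta N$ units are lucky, except with conditional probability $e^{-\Omega(N)}$.*

*Proof.* Under (a), the intervals in (b) are disjoint and lie within the epoch. Together they contain exactly $2m\cdot2^L\le m\tau$ iterations, which we call *guarded*. In each guarded iteration, the guard unit differs from $i$ and is determined by earlier batches.

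Let $F_i(k)$ be the conditional probability that $i$ is lucky, given the batches through iteration $k$. To compute it, condition also on all the coins of unit $i$, and then expose the remaining iterations in order. Each guarded iteration meets its requirement with probability $(1-p)^\nu$. Hence
$$F_i(k)=\Pr\big(\text{(a)}\mid\text{coins of unit }i\text{ through }k\big)\cdot\mathbf 1\{\text{(b) not yet violated}\}\cdot(1-p)^{\nu R_i(k)},\tag{5}$$
where $R_i(k)$ is $2m\cdot2^L$ minus the number of guarded iterations so far. The expression is zero once (a) has failed.

Each window satisfies (a) with probability $mp(1-p)^{m\nu-1}\ge\beta^\nu/2$. Unit $i$ is therefore lucky with probability at least
$$(\beta^\nu/2)^\tau\,\beta^{\nu\tau}\ge3\delta.$$

Given the earlier batches, (5) depends on iteration $k$ only through the coins of unit $i$ and of its neighbors. Each unit is a neighbor of at most $n$ units. Changing one coin of iteration $k$ thus changes $\sum_iF_i(k)$ by at most $n+1$.

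Let $Z$ be the number of lucky units, and expose the coins one at a time in chronological order. Each increment of the Doob martingale of $Z$ has the form $(\text{coin}-p)\,d$, with $d$ predictable and $|d|\le n+1$.

For $0<\theta\le1/(n+1)$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ bounds the conditional moment generating function of each increment at $-\theta$ by $\exp(p\theta^2(n+1)^2)$. There are $m\tau\nu N$ coins, and $mp\le1$. Hence
$$\Pr(Z<2\delta N)\le\exp\big(-\theta\delta N+\theta^2(n+1)^2\tau\nu N\big).$$
A small constant $\theta$ proves the lemma. ∎

### C.6 End of the Proof of Theorem 6.1

Suppose at least $\delta N$ units contain a live source at the start of an epoch. This holds for the first epoch, since all seeds are uniform.

Each of these units receives no update during the epoch with probability at least $\beta^{\nu\tau}$, independently of the others. By Chernoff's inequality, the set $R$ of those that receive none has size at least $\delta'N$, except with probability $e^{-\Omega(N)}$. Assume this event and the conclusion of Lemma C.5.

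Every unit in $R$ keeps a live source throughout the epoch. By Lemmas C.2 and C.3, each iterate of the epoch therefore has at least $\delta'N$ states with gap at least $M-O(N^{-5})$. For large $N$ this exceeds $(1-\varepsilon)/(1-\gamma)$.

By (E), at least $2\delta N-\delta'N\ge\delta N$ lucky units have a neighbor in $R$. Such a unit follows its script and has a live candidate at every selection. Its next update occurs within $2m-1$ iterations of the selection, so by (b) the selected source is still full at that time. By Lemma C.4, the unit ends the epoch with a live source. The hypothesis thus holds again for the next epoch.

Each epoch fails with conditional probability $e^{-\Omega(N)}$ and lasts $m\tau\ge1/p$ iterations. Since $N=\Omega(S)$, a union bound over $\lceil e^{\alpha S}\rceil+1$ epochs proves the theorem for a small enough $\alpha>0$. ∎

### C.7 Proof of Corollary 6.2

By Lemma C.3, it suffices to consider $(\bar\pi_k)$, which empty batches do not change.

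For part 1, fix the MDP and let $p\to0$. The estimates above are uniform in $p$. The law of the first $\lfloor e^{\alpha S}\rfloor$ nonempty batches converges to that of independent uniform singletons. The number of nonempty batches in the first $e^{\alpha S}/p$ iterations converges in law to a Poisson variable of mean $Se^{\alpha S}$. By Chebyshev's inequality, this variable is below $e^{\alpha S}$ with probability at most $4/(Se^{\alpha S})\le e^{-\alpha S}$. Adding the two failure probabilities proves part 1.

For part 2, run the scripts of units $1,\dots,N$ in turn, with one update per iteration. Then update each seed and each state outside $X$ once, and repeat. By Lemma C.4 and induction, every unit other than the active one contains a live source at all times. Each pass has length $O(S)$ and updates every state. ∎
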